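# Multivariate Mode Hunting with Candidates Taken from the Same Sample: Line Tests and Overall Significance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burman and Polonik (2009) search a sample for candidate modes and then test for antimodes between them. Their limit theorem treats the candidates as non-random, and the significance of the final outcome is left open. We show that in dimension $p\ge2$, under a uniform version of their assumptions, the Brownian bridge limit of their line test persists when the candidates come from the same sample. The search must stop after $m$ candidates, where $m$ may grow like a small power of the sample size $n$. Their pointwise test, in contrast, can reject a true hypothesis with probability tending to one. The main tool is a coupling of the data with a sample that is independent of the candidates.

For densities of Hölder smoothness $s\le2$ we also study a line test that needs no flatness assumption. Under growth conditions on the tuning parameters it controls the probability of reporting any false antimode, asymptotically and uniformly. For fixed $m$ and tuning that depends on $s$, it attains the minimax detection rate $n^{-s/(2s+p-1)}$.

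*Keywords:* antimode, Brownian bridge, coupling, dip, inference after selection, nearest neighbors.

*AMS subject classification:* Primary 62G10, 62H30; secondary 62G20.

## 1 Introduction

A mode hunting procedure usually consults the data twice. It first looks for promising locations, and then decides whether these belong to different modal regions. This paper studies the effect of the first look on the second.

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $F$ with density $f$ on $\mathbf R^p$, $p\ge2$. For $x\ne y$ put $x_t=x+t(y-x)$, $\ell=\|y-x\|$ and $g(t)=f(x_t)$. Burman and Polonik (2009), henceforth BP, consider

$$H_0:\quad SB(t):=\log\min\{g(0),g(1)\}-\log g(t)\le0\quad\text{for all }t\in[0,1].$$

From $k$-nearest neighbor distances they build a pointwise test and a global line test. Their main result, Theorem 4.2, concerns the case in which $SB$ vanishes on an interval. It states that the normalized line statistic converges to $\|B\|=\sup_t|B(t)|$, where $B$ is a Brownian bridge. In that theorem $x$ and $y$ are fixed. In the actual procedure they are observations chosen because the density estimate is high there.

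We prove the following.

(i) The limit theorem of BP holds for the selected endpoints, jointly for several segments, if the number $m$ of candidates does not grow too fast (Theorem 4.1). The sample is not split and the critical value is unchanged.

(ii) The corresponding statement for the pointwise test is false (Proposition 4.2).

(iii) Say that a segment *contains an antimode* if $g(t_2)<\min\{g(t_1),g(t_3)\}$ for some $t_1<t_2<t_3$, that is, if $H_0$ fails on some subsegment. A line test for this property gives the whole procedure an asymptotic overall significance level, uniformly over a Hölder class (Theorem 4.3). With $m$ fixed and suitable tuning its detection rate is optimal. No method that is valid for all segments simultaneously has this rate (Theorem 4.4).

The positive results rest on Theorem 6.4. For every $f$, and for $k\ge\log n$ and $mk<n$, there is a second i.i.d. sample, independent of the candidates, whose counts differ from those of the data by $O(m\sqrt{k\log n})$ in expectation, uniformly over a VC class. A line test pools about $k(n/k)^{1/p}$ observations, and their random fluctuation swamps this difference. Simply writing off the $mk$ observations near the candidates would not suffice, because under the conditions of BP even $k$ exceeds that fluctuation.

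We turn to earlier work. Ratzenböck et al. (2022) use the statistic of BP with estimated peaks to identify stellar populations. Wang and Hu (2026) merge modal clusters according to a likelihood-based measure of significance. Formal guarantees for features found in the data have mostly been obtained in three ways. One is sample splitting (Genovese et al., 2016; Guo and Shah, 2023). Another is simultaneous inference (Dümbgen and Walther, 2008; Kim et al., 2016; Eckle et al., 2018; Walther and Zhao, 2023). The third is to condition on the selection or to randomize it (Gao et al., 2024; Green and Taylor, 2025; Zrnic and Jordan, 2023; see Neufeld et al., 2026, for a review). All three alter the search or the calibration. To our knowledge, no limit theorem was available for the unaltered line test at selected candidates.

Several ingredients are borrowed. The dip is due to Hartigan and Hartigan (1985), and inference on modes from a Kolmogorov band appears in Donoho (1988). Guo and Shah (2023) and Vardakas et al. (2023) apply the dip along the direction joining two cluster centers. Our search is a stable compression scheme in the sense of Bousquet et al. (2020), and the coupling combines the sampling lemma of Gärtner and Welzl (2001) with the sequential construction of Marton (1986). Last and Molchanov (2022) prove an exact Markov property for Poisson processes under related axioms. Their consistency axiom fails here, since points that are harmless one at a time can jointly create a new peak.

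Section 2 describes the method and Section 3 gives two examples. The results are stated in Section 4 and proved in Section 5. Section 6 contains the coupling and other supporting results.

## 2 The method

Steps (I) and (II), and the order of the comparisons in step (III), follow BP. We add a search window, an optional exclusion radius and a bound on the number of candidates. The data are used without empirical standardization.

**Step (I): Search.** Fix integers $k_2\le k$ and $m$ with $K:=mk<n$, a radius $\rho\ge0$ and a Borel set $R_0$. Balls in this step refer to the Euclidean, the supremum or the $\ell_1$ norm. Let $d_j(z)$ be the radius of the smallest closed ball about $z$ containing $j$ observations. The candidate $W_j$ minimizes $d_k$ among the observations in $R_0$ that lie outside the closed balls with centers $W_i$ and radii $\max\{\rho,d_{k_2}(W_i)\}$, $i<j$. Ties are broken lexicographically. We stop after $m$ candidates, or earlier if no observation is eligible. The choice $R_0=\mathbf R^p$, $\rho=0$ gives the first $m$ candidates of BP.

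**Step (II): Screening.** Candidates may be discarded by any rule that uses only the candidates and their $k$ nearest neighbors, such as the local Hotelling tests of BP. We also discard candidates outside a fixed compact convex set $R$. Let $\hat q$ be the number of pairs of remaining candidates.

**Step (III): Testing.** The first candidate eliminates every later one for which the test on the joining segment does not reject. The next survivor does the same, and so on. Any two final candidates have thus been separated by a rejection. We consider two tests.

To each segment attach, measurably, an orthonormal frame with first vector $(y-x)/\ell$. Write $N(A)$ for the number of observations in $A$, and $|\cdot|$ for Lebesgue measure on the line. For functions, $\|\cdot\|$ is the supremum norm.

*The line test of BP.* Let $A(z,d)$ be the closed cube in this frame with center $z$ and half-side $d$. Let $\hat d(z)$ be the least $d$ with $N(A(z,d))\ge k$, and put

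$$\widehat{SB}(t)=p\log\hat d(x_t)-p\log\max\{\hat d(x),\hat d(y)\}.$$

Let $\hat I=[\hat l,\hat u]$ maximize $\int_E(\widehat{SB}+\epsilon_n)$ over closed intervals $E\subset[0,1]$, where $\epsilon_n>0$. Define

$$T=\sup_{t\in\hat I}\Big|\int_{\hat l}^t\widehat{SB}-\frac{t-\hat l}{\hat u-\hat l}\int_{\hat I}\widehat{SB}\Big|,\qquad T^*=\Big(\frac{k\ell}{2\int_{\hat I}\hat d(x_t)\,dt}\Big)^{1/2}T .$$

This is the normalized statistic in Theorem 4.2 of BP. Their pointwise test compares $\sqrt{k/2}\,\widehat{SB}(t)$ with a normal quantile.

*The tube test.* Put $t(z)=\langle z-x,y-x\rangle/\ell^2$. For $h>0$ let $C(a,b)$ be the box of all $z$ such that $a<t(z)\le b$ and the last $p-1$ frame coordinates of $z-x$ are at most $h$ in modulus. With $N=N(C(0,1))$, define distribution functions on $[0,1]$ by

$$\hat G(t)=\frac{N(C(0,t))}{N},\qquad G_h(t)=\frac{F(C(0,t))}{F(C(0,1))},\qquad G(t)=\frac{\int_0^tg}{\int_0^1g}.$$

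Let $\operatorname{dip}(G)$ be the supremum distance from $G$ to the class of unimodal distribution functions. For continuous $g$ it vanishes exactly when the segment contains no antimode.

Fix a small $\kappa>0$ and call a segment *populated* if $N\ge2\kappa n(2h)^{p-1}$. The test rejects if the segment is populated and

$$\sqrt N\operatorname{dip}(\hat G)>\lambda_\alpha:=\sqrt{\tfrac12\log(2\hat q/\alpha)}.$$

### 2.1 Note on the information used by the search

Call a finite set *generic* if the distances between its points, and from its points to the origin, are all distinct and positive. The sample and its subsets are almost surely generic.

The closed balls with centers $W_j$ and radii $d_k(W_j)$ together contain at most $K$ observations. Add the smallest closed ball about the origin that brings this number to exactly $K$, and call the union $U$. This padding only simplifies the proofs. The *record* $S$ consists of the ordered candidates, the set $U$ and the set of observations in $U$. The outcome of step (II) is a function of $S$.

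## 3 Illustrations

Both examples are consequences of the results in Section 4.

### 3.1 A plateau

Let $f$ be a positive constant on the 1-neighborhood of a ball $R=R_0$. Take $m=2$ and a small $\rho>0$. Let $k\asymp n^\theta$ with $2/(p+2)<\theta<3/(p+3)$, and $\epsilon_n=(\log n)/\sqrt k$. Then $H_0$ is true for the selected pair. The line test, with the $1-\alpha$ quantile of $\|B\|$ as critical value, rejects with probability tending to $\alpha$. The pointwise test at the midpoint, with Euclidean distances throughout, rejects with probability tending to one.

### 3.2 One modal region, and a shallow valley

If $f$ is a normal density, no segment contains an antimode and $f$ is constant on none. The theorem of BP does not apply. With the tube test, the procedure reports more than one modal region with probability at most $\alpha+o(1)$.

Now let $p=s=2$, fix $m$, and suppose a valley of fixed width and small depth separates two candidates. With suitable tuning the tube test detects depths of larger order than $n^{-2/5}$. The value of $f$ at a single point can only be estimated at the rate $n^{-1/3}$.

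## 4 Large sample results

The quantities $p,s,L,\kappa,\gamma,q,\alpha$ and $R$ are fixed, while $k,k_2,m,h$ and $\epsilon_n$ may depend on $n$. Put $r=k/n$, and let $R^+$ be the 1-neighborhood of $R$.

**Assumptions.**

**A1.** $f$ belongs to the class $\mathcal F(s,L)$, $0<s\le2$, of densities with the following properties on $R^+$. First, $f\le L$. If $s\le1$, then $|f(z)-f(z')|\le L\|z-z'\|^s$. If $s>1$, then $\|\nabla f\|\le L$ and $\|\nabla f(z)-\nabla f(z')\|\le L\|z-z'\|^{s-1}$.

**A2.** An event $\mathcal E_n$ and $q$ segments are given as measurable functions of $S$. On $\mathcal E_n$ the segments lie in $R$, and any two of their lines make an angle of at least $\kappa$.

A segment in $R$ is *regular* if $\ell\int_0^1g\ge\kappa$. It is *flat* if $\ell\ge\kappa$, $g\ge\kappa$, $H_0$ holds, and $SB=0$ on a closed interval $I$ with $|I|\ge\kappa$ such that

$$|\{t\notin I:SB(t)\ge-\eta\}|\le\eta^\gamma/\kappa\qquad\text{for all }\eta>0.\tag{1}$$

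**Theorem 4.1** *Assume A1 with $s=2$, and A2. Suppose that*

$$kr^{3/p}\to0,\qquad\frac{kr^{2/p}}{(\log n)^3}\to\infty,\qquad\frac{\log n}{k\epsilon_n^2}\to0,\qquad kr^{-1/p}\epsilon_n^{2+2\gamma}\to0,\tag{2}$$

*and*

$$m^2r^{1/p}\log n\to0.\tag{3}$$

*(a) If the $q$ segments are flat on $\mathcal E_n$, then their statistics satisfy*

$$P(\mathcal E_n,\ T_1^*\le v_1,\dots,T_q^*\le v_q)-P(\mathcal E_n)\prod_{j=1}^qP(\|B\|\le v_j)\to0,\tag{4}$$

*uniformly in $f$, in $v_1,\dots,v_q$, and in the choice of the event and the segments.*

*(b) If on $\mathcal E_n$ the first segment has $\ell\ge\kappa$, $g\ge\kappa$ and $\max SB\ge\kappa$, then $P(\mathcal E_n,\,T_1^*\le v)\to0$ for every $v$.*

The next result shows that the search does affect tests based on single neighborhoods.

**Proposition 4.2** *Let $R_0=R$ have interior points, and let $f$ be a positive constant on $R^+$. Use Euclidean balls in the search and in $\widehat{SB}$. Let $m=2$, fix $0<\rho<\operatorname{diam}(R)/2$, and let $k/\log n\to\infty$ and $k\le n^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$. Then there is $c>0$ such that, for the segment from $W_1$ to $W_2$,*

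$$P\big(\sqrt k\,\widehat{SB}(1/2)\ge c\sqrt{\log n}\big)\to1 .$$

For the tube test no assumption on the shape of $g$ is needed.

**Theorem 4.3** *Assume A1, $m\ge2$, $k\ge\log n$, and*

$$\frac{m^2k\log n\,\log m}{nh^{p-1}}\to0,\qquad nh^{p-1+2s}\log m\to0.\tag{5}$$

*The following statements hold uniformly over $\mathcal F(s,L)$.*

*(a) Under A2, if the $q$ segments are regular on $\mathcal E_n$, then (4) holds with each $T^*_j$ replaced by the value of $\sqrt N\|\hat G-G\|$ for the $j$-th segment.*

*(b) With probability at least $1-\alpha-o(1)$, each of the $\hat q$ segments on which the tube test rejects contains an antimode. On this event there is an antimode between any two final candidates.*

*(c) Fix $\beta\in(0,1)$. With probability at least $1-\beta-o(1)$, the test rejects on each of the $\hat q$ segments for which*

$$\ell\int_0^1g\ge3\kappa\qquad\text{and}\qquad\operatorname{dip}(G)>\frac{\lambda_\alpha+\lambda_\beta}{\sqrt{2\kappa n(2h)^{p-1}}}.$$

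**Theorem 4.4** *Fix a segment in the interior of $R$, and let $\delta_n>0$.*

*(a) Let $\delta_n=o(n^{-s/(2s+p-1)})$. Consider tests of level $\alpha+o(1)$ over all $f\in\mathcal F(s,L)$ with no antimode on the segment. There are $f_n\in\mathcal F(s,L)$ with $\operatorname{dip}(G)\ge\delta_n$ at which their power is at most $\alpha+o(1)$.*

*(b) Let $\delta_n=o((\log n/n)^{s/(2s+p-1)})$. Consider a procedure that tests every segment in $R$ and declares some false antimode with probability at most $\alpha+o(1)$, for all $f\in\mathcal F(s,L)$. There are $f_n\in\mathcal F(s,L)$ and translates of the segment with $\operatorname{dip}(G)\ge\delta_n$ on which it rejects with probability at most $\alpha+o(1)$.*

*(c) Let $\delta_n=o(n^{-s/(2s+p)})$. Consider tests of level $\alpha+o(1)$ uniformly over all $f\in\mathcal F(s,L)$ satisfying $H_0$. There are $f_n\in\mathcal F(s,L)$ violating $H_0$, with $\operatorname{dip}(G)\ge\delta_n$, at which their power is at most $\alpha+o(1)$.*

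**Discussion of the assumptions.**

a) The conditions (2) are those of BP. A fixed segment satisfying $H_0$ and their assumptions is flat for some $\kappa$; to obtain (1), let $\lambda\downarrow\eta$ in their (9) and (10). Since (2) gives $r^{1/p}=o(n^{-1/(p+3)})$, condition (3) is automatic for $m=O(n^{1/(2p+6)}/\sqrt{\log n})$. For $p\ge2$, the limit theorem of BP is thus the case of one non-random segment.

b) If $\rho>0$ is fixed and $R_0$ is bounded, the search ends by itself after a bounded number of steps. The bound on $m$ is then no restriction. Theorem 4.1 does not cover a search with $\rho=0$ that is run to exhaustion, and we do not claim that (3) is the weakest possible condition.

c) Flatness is restrictive, which is the reason for Theorem 4.3. Suppose $f$ is three times continuously differentiable and $I\ne[0,1]$. Then $|SB(t)|=O(|t-b|^3)$ at an endpoint $b\in(0,1)$ of $I$, so (1) forces $\gamma\le1/3$. Hence $kr^{-1/p}\epsilon_n^{2+2\gamma}\ge(kr^{3/p})^{-1/3}$ for large $n$, and (2) cannot hold.

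d) Let $m$ be fixed and $k\log n=o(n^{2s/(2s+p-1)})$. For $s=2$ this admits the rule of thumb $k\asymp n^{4/(p+4)}$ of BP, which (2) excludes. Given $\delta_n$ with $\delta_nn^{s/(2s+p-1)}\to\infty$, choose $h$ so that $hn^{1/(2s+p-1)}\to0$ slowly enough. Then (5) holds, and by Theorem 4.3(c) dips of size $\delta_n$ on the segments considered there are detected with probability tending to one. Theorem 4.4(a) shows that this rate cannot be improved even for known endpoints. Part (c) of that theorem explains why the tube test addresses antimodes rather than $H_0$ itself.

e) The confidence band for $G$ given by Theorem 4.3(a) is asymptotically exact. The test derived from it is in general conservative.

## 5 Proofs of main results

We use the results of Section 6, which do not depend on this section. Write $\nu(A)=N(A)-nF(A)$. Let $\mathcal B$ be the VC class of all Euclidean balls, all boxes of any orientation (each face included or not), and all differences of two such sets.

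Let $\Omega_n$ be the event that the bound of Lemma 6.1 holds for $\mathcal B$ with $w$ a suitable multiple of $\log n$, and that no hyperplane contains more than $p$ observations. Then $P(\Omega_n)\ge1-1/n$. Primes refer to the independent sample of Theorem 6.4, and

$$\Lambda=\sup_{A\in\mathcal B}|N(A)-N'(A)|=O_P(m\sqrt{k\log n}).\tag{6}$$

All order symbols are uniform in $f$ and in the segments under consideration. By A1 and the symmetry of the cross-section,

$$F(C(a,b))=(2h)^{p-1}\ell\int_a^b\{g(t)+O(h^s)\}\,dt,\qquad0\le a\le b\le1.\tag{7}$$

In particular $\|G_h-G\|=O(h^s)$ whenever $\ell\int g$ is bounded away from zero.

**Proof of Theorem 4.1.** Put $\tau=\sqrt{\log n/k}$ and $\sigma=(r^{1/p}/k)^{1/2}$. By (2) and (3),

$$\tau=o(\epsilon_n),\qquad r^{2/p}+\tau^{3/2}+mr^{1/p}\tau+\epsilon_n^{1+\gamma}=o(\sigma).\tag{8}$$

We work on $\Omega_n$ with $n$ large. Lemma 6.5 gives $\|\widehat{SB}-SB\|=O(\tau)$ on every segment in $R$ with $g\ge\kappa$.

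Consider a flat segment with $I=[a,b]$. In this proof let $h=\frac12(r/g(a))^{1/p}$, and put $\zeta(t)=p\log(\hat d(x_t)/h)$. Then $\zeta-\widehat{SB}$ is constant in $t$, and $\zeta=SB+O(\tau)$ by Lemma 6.5.

*Replacing $\hat I$ by $I$.* Since $\hat I$ is a maximizer and $\|\widehat{SB}-SB\|\le\epsilon_n/2$,

$$0\le\int_{\hat I\setminus I}\big(SB+\tfrac32\epsilon_n\big)-\tfrac12\epsilon_n|I\setminus\hat I|.$$

Because $SB\le0$, we have $SB+\frac32\epsilon_n\le-\frac12(|SB|+\epsilon_n)+2\epsilon_n\mathbf 1\{SB\ge-4\epsilon_n\}$. Together with (1) this yields

$$\int_{\hat I\setminus I}|SB|+\epsilon_n|\hat I\triangle I|=O(\epsilon_n^{1+\gamma}).\tag{9}$$

For an interval $E$ let

$$Z_E(t)=\int_{E\cap[0,t]}\zeta-\frac{|E\cap[0,t]|}{|E|}\int_E\zeta ,$$

so that $T=\|Z_{\hat I}\|$. By (9), $\int_{\hat I\triangle I}|\zeta|=O(\epsilon_n^{1+\gamma})$. The ratios in $Z_{\hat I}$ and $Z_I$ differ by $O(\epsilon_n^\gamma)$, and $\int_I\zeta=O(\tau)$. Hence $T=\|Z_I\|+o(\sigma)$.

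*Passing to counts.* For $t\in I$, Fubini's theorem gives

$$\int_a^t\nu(A(x_u,h))\,du=\int_{-h/\ell}^{h/\ell}\nu(C(a+u,t+u))\,du=\frac{2h}\ell\big\{\nu(C(a,t))+O(\sqrt{k\log n})\big\}.$$

The last step holds because a shift by $u$ adds one box and removes another, each of mass $O(r)$. Lemma 6.5 and (8) now imply

$$T=\frac{2h}{k\ell}\sup_{t\in I}\Big|\nu(C(a,t))-\frac{t-a}{b-a}\,\nu(C(a,b))\Big|+o(\sigma).$$

So far all bounds hold simultaneously for all flat segments, and therefore for the selected ones.

*Removing the selection.* Replacing $\nu$ by $\nu'$ changes the right-hand side by at most $4h\Lambda/(k\ell)$. By (6) and (8) this is $O_P(mr^{1/p}\tau)=o_P(\sigma)$. By (9) and Lemma 6.5, the normalizing factor in $T^*$ equals $(k\ell/(2h|I|))^{1/2}(1+o(1))$, which is of order $1/\sigma$. Put $\mu=k\ell|I|/(2h)$. By (7), $\mu=nF(C(a,b))(1+o(1))$, and

$$T^*=\frac{1+o(1)}{\sqrt\mu}\sup_{t\in I}\Big|\nu'(C(a,t))-\frac{t-a}{b-a}\,\nu'(C(a,b))\Big|+o_P(1).$$

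Now let $N'$, $\hat G'$ and $G_h$ refer to the subsegment from $x_a$ to $x_b$, and put $u=(t-a)/(b-a)$. The expression inside the absolute value equals

$$N'\{\hat G'(u)-G_h(u)\}+\{G_h(u)-u\}\,\nu'(C(a,b)).$$

Given $S$, the subsegment and $h$ are fixed and the primed sample is i.i.d. from $F$. Thus $\nu'(C(a,b))=O_P(\sqrt\mu)$ and $N'/\mu\to1$ in probability. Also $G_h(u)-u=O(h^2)$ by (7). Consequently

$$T^*=\sqrt{N'}\,\|\hat G'-G_h\|+o_P(1)\qquad\text{on }\mathcal E_n.$$

Apply Lemma 6.6 to the $q$ subsegments, conditionally on $S$, and integrate over $\mathcal E_n$. This proves (a).

For (b), note that $SB$ is bounded and Lipschitz, with uniform constants. Comparing $\hat I$ with a short interval around a maximizer of $SB$ gives $\int_{\hat I}\widehat{SB}\ge c>0$. Hence $|\hat I|$ is bounded away from zero, and the mean of $\widehat{SB}$ over $\hat I$ is at least $c$.

Moreover $\widehat{SB}(\hat l)\le0$. This holds by definition if $\hat l=0$, and by the continuity of $\widehat{SB}$ and the maximality of $\hat I$ otherwise. Since $\widehat{SB}=SB+o(1)$, it follows that $\widehat{SB}\le c/2$ on an initial part of $\hat I$ whose length is bounded away from zero. So $T$ is bounded away from zero on $\Omega_n$, and $T^*$ is at least of order $1/\sigma\to\infty$. □

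**Proof of Proposition 4.2.** Choose $c>0$ with $2c^2<\varepsilon/3$, and put $b=c\sqrt{k\log n}=o(k)$. Let $\varrho$ be the radius for which balls centered in $R$ have mass $(k-2b)/n$. Choose balls $O_1,O_2\subset R$ at distance more than $2\rho$ from each other.

Let $M=\lfloor n^{\varepsilon/3}\rfloor$. With probability tending to one, at least a fixed positive fraction of $X_1,\dots,X_M$ lie in $O_1$, and the $\varrho$-balls about these points are disjoint, because $M^2k/n\to0$. Given $X_1,\dots,X_M$, the numbers of further observations in these balls are multinomial counts with means $k-2b-o(b)$.

By Stirling's formula, each count reaches $k$ with probability $n^{-2c^2+o(1)}$. These events are negatively correlated, and their expected number tends to infinity. By Chebyshev's inequality one of them occurs with probability tending to one. The same holds for $O_2$.

So, with probability tending to one, both $O_1$ and $O_2$ contain an observation with $d_k\le\varrho$. Then $d_k(W_1)\le\varrho<\rho$, and the ball excluded around $W_1$ misses $O_1$ or $O_2$. Therefore

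$$\max\{d_k(W_1),d_k(W_2)\}\le\varrho .\tag{10}$$

On the event (10), which is determined by $S$, let $A$ be the ball of mass $(k-b)/n$ about the midpoint of the segment. Otherwise let $A=\emptyset$. On (10), for large $n$, the two nearest neighbor balls and $A$ are disjoint, the padding ball has radius zero, and $nF(U)\le2k=K$. With $Q=F(\cdot\mid U^c)$ we get $(n-K)Q(A)\le k-b$ and $Q(A)\le2r$. Lemma 6.3 yields

$$N(A)\le k-b+O_P(\sqrt k)+O_P(r\sqrt{k\log n}),$$

so $N(A)<k$ with probability tending to one. In that case $\widehat{SB}(1/2)\ge\log\frac{k-b}{k-2b}\ge b/k$. □

**Proof of Theorem 4.3.** By (5), $h\to0$ and $nh^{p-1}/\log n\to\infty$. On $\Omega_n$, (7) gives

$$\frac N{n(2h)^{p-1}}=\ell\int_0^1g+o(1)$$

simultaneously for all segments in $R$. For large $n$, populated segments are therefore regular, and segments with $\ell\int g\ge3\kappa$ are populated.

For a regular segment put $\Gamma=N\|\hat G-G_h\|=\sup_t|N(C(0,t))-NG_h(t)|$, and define $\Gamma'$ likewise. We have $|\Gamma-\Gamma'|\le2\Lambda$, $|N-N'|\le\Lambda$ and $\Gamma'\le N'$. Hence

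$$\Big|\frac\Gamma{\sqrt N}-\frac{\Gamma'}{\sqrt{N'}}\Big|\le\frac{2\Lambda}{\sqrt N}+N'\Big|\frac1{\sqrt N}-\frac1{\sqrt{N'}}\Big|\le\frac{3\Lambda}{\sqrt N}.$$

Also $\sqrt N\|G_h-G\|=O(\sqrt{nh^{p-1+2s}})$. By (5) and (6) there are constants $\eta_n=o(1/\sqrt{\log m})$ such that, with probability tending to one,

$$\Big|\sqrt N\,\|\hat G-G\|-\sqrt{N'}\,\|\hat G'-G_h\|\Big|\le\eta_n\qquad\text{for all regular segments}.\tag{11}$$

Part (a) follows from (11) and Lemma 6.6, applied conditionally on $S$.

For a regular segment determined by $S$, given $S$ and $N'$, the function $\hat G'$ is the empirical distribution function of $N'$ independent draws from $G_h$. The Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990) gives

$$P\big(\sqrt{N'}\|\hat G'-G_h\|>v\mid S\big)\le2e^{-2v^2},\qquad v>0.$$

Take $v=\lambda_\alpha-\eta_n$ and sum over the regular ones among the $\hat q$ segments. The sum is at most $\alpha e^{4\lambda_\alpha\eta_n}=\alpha+o(1)$, since $\hat q\le m^2$. By (11), with probability at least $1-\alpha-o(1)$ all these segments satisfy

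$$|\operatorname{dip}(\hat G)-\operatorname{dip}(G)|\le\|\hat G-G\|\le\lambda_\alpha/\sqrt N .$$

A rejection then implies $\operatorname{dip}(G)>0$, which proves (b). The same inequality with $\beta$ in place of $\alpha$ proves (c). □

**Proof of Theorem 4.4.** We use the standard $\chi^2$ method (Tsybakov, 2009, Chapter 2). Let $f_0$ be the uniform density on a ball containing $R^+$, so large that $f_0\le L/2$. Write $z=x_t+u$ with $u\perp y-x$, and $\delta=\delta_n$.

Choose disjoint intervals $E_1<E_2<E_3$ of equal length in $(0,1)$. Let $\psi$ be smooth with compact support in $(0,1)$, with $\int\psi=0$, $\psi=0$ on $E_1\cup E_3$, and $\int_{E_2}\psi=-4$. Let $\varphi$ be smooth, supported in the unit ball of $\mathbf R^{p-1}$, with $\varphi(0)=1$. For $0<b\le1$ put

$$f_b(z)=f_0(z)\{1+\delta\psi(t)\varphi(u/b)\}.$$

For large $n$ this is a density violating $H_0$. Every unimodal distribution gives $E_2$ at least the smaller of the masses of $E_1$ and $E_3$, whereas $G$ gives it $4\delta$ less than either. Thus $\operatorname{dip}(G)\ge\delta$.

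The Hölder constant of the perturbation is $O(\delta b^{-s})$. From now on let $b=c_0\delta^{1/s}$ with $c_0$ a large constant. Then both $f_b$ and $f_1$ belong to $\mathcal F(s,L)$ for large $n$.

(a) We have $\chi^2:=\int(f_b-f_0)^2/f_0=O(\delta^2b^{p-1})=o(1/n)$. So the total variation distance between the two laws of the sample tends to zero.

(b) Translate the segment and the perturbation orthogonally to $y-x$. This gives $M\asymp b^{1-p}$ segments in $R$ and perturbations with disjoint supports. Here $M$ is at least a positive power of $n$, and $n\chi^2=o(\log n)$. The uniform mixture of the $M$ laws of the sample has $\chi^2$-divergence $\{(1+\chi^2)^n-1\}/M\to0$ from the law under $f_0$. Under $f_0$ every rejection is false. Under the mixture, and hence under one of its components, the probability of any rejection is therefore at most $\alpha+o(1)$.

(c) Let $\varphi_0$ be smooth, supported in the unit ball of $\mathbf R^p$, with $\varphi_0\le\varphi_0(0)=1$ and $\int\varphi_0=0$. Put

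$$\tilde f(z)=f_1(z)-\delta\|\psi\|f_0(z)\varphi_0((z-x)/b).$$

For large $c_0$ and $n$ we have $\tilde f\in\mathcal F(s,L)$, and the two perturbations have disjoint supports. The minimum of $\tilde f$ on the segment is then attained at $x$, so $\tilde f$ satisfies $H_0$. Finally $\int(\tilde f-f_1)^2/f_1=O(\delta^2b^p)=o(1/n)$, and the claim follows with $f_1$ as the alternative. □

## 6 Miscellaneous results

The first four results require only that $F$ has a density. Classes of sets are assumed to be such that the suprema are measurable, as is the case for all classes used above.

**Lemma 6.1** *Suppose a class $\mathcal A$ picks out at most $e^w$ subsets from any $2n$ points, where $w\ge\log n$ and $n\ge2$. There is a universal constant $c$ such that, with probability at least $1-1/n$,*

$$|\nu(A)|\le c\Big(\sqrt{w\min\{N(A),nF(A)\}}+w\Big)\qquad\text{for all }A\in\mathcal A .$$

**Proof.** The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) state that, with this probability,

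$$|\nu(A)|\le2\sqrt{\max\{N(A),nF(A)\}\,(w+\log 8n)}\qquad\text{for all }A\in\mathcal A.$$

Write the maximum as the minimum plus $|\nu(A)|$ and solve for $|\nu(A)|$. □

**Lemma 6.2** *Deleting a point outside $U$ from a generic configuration leaves the record $S$ unchanged.*

**Proof.** The deletion does not change $d_k$ or $d_{k_2}$ at any candidate. At other points it can only increase $d_k$. By induction on $j$, the candidate $W_j$ and its excluded ball stay the same. If no point was eligible at the end, this remains so. Finally, the counts in all subsets of $U$ are unchanged, so the padding ball is the same. □

**Lemma 6.3** *Let $k\ge\log n$ and $mk<n$. Put $J=\{i:X_i\in U\}$, $Z=(S,J,(X_j)_{j\in J})$ and $Q=F(\cdot\mid U^c)$. On an extended probability space there are variables $Y_i$, $i\notin J$, which given $Z$ are i.i.d. from $Q$ and have the following property. If $A$ is a set determined by $S$ with $Q(A)\le a$ for a constant $a$, then*

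$$E\,\#\{i\notin J:\ X_i\in A,\ X_i\ne Y_i\}\le c\,a\,m\sqrt{k\log n},$$

*where $c$ depends only on $p$.*

**Proof.** Let $X_{-i}$ be the sample without $X_i$, and let $U_{-i}$ be the set $U$ computed from it with the same tuning parameters. Let $V_i$ be the set of all $z$ that lie in the set $U$ computed from $X_{-i}$ together with $z$. It depends only on $X_{-i}$. We disregard the null set of $z$ that give a non-generic configuration.

If $z\notin V_i$, then by Lemma 6.2 adding $z$ to $X_{-i}$ does not change the record, so $z\notin U_{-i}$. Thus $U_{-i}\subset V_i$. Moreover $\{i\in J\}=\{X_i\in V_i\}$, and this event has probability $K/n$ by symmetry. Put $\theta_i=F(V_i\setminus U_{-i})$. Then

$$\sum_{i=1}^nE\theta_i=K-nEF(U_{-1})\le E\{K-(n-1)F(U_{-1})\}.$$

The set $U_{-1}$ is a union of at most $m+1$ balls and contains exactly $K$ of the $n-1$ observations. Apply Lemma 6.1 to such unions. By Sauer's lemma we may take $w$ to be a multiple of $m\log n$. The exceptional event contributes at most one to the expectation. Since $k\ge\log n$,

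$$\sum_{i=1}^nE\theta_i\le c\,m\sqrt{k\log n}.\tag{12}$$

On $\{i\notin J\}$, Lemma 6.2 shows that $Z$ is a function of $X_{-i}$, and that $U=U_{-i}$. On this event the conditional law of $X_i$ given $(Z,X_{-i})$ is therefore

$$F(\cdot\mid V_i^c)\le\frac{1-F(U_{-i})}{1-F(V_i)}\,Q=(1+e_i)\,Q,\qquad e_i:=\frac{\theta_i}{1-F(V_i)}.$$

Let $\mathcal G_i=\sigma(Z,X_1,\dots,X_{i-1})$, and let $\pi_i$ be the conditional law of $X_i$ given $\mathcal G_i$. Both $Q$ and $\{i\notin J\}$ are $\mathcal G_i$-measurable. Taking conditional expectations gives

$$(\pi_i-Q)^+\le E(e_i\mid\mathcal G_i)\,Q\qquad\text{on }\{i\notin J\}.\tag{13}$$

Take uniform variables $\omega_1,\dots,\omega_n$, independent of each other and of the sample. For $i\notin J$, construct $Y_i$ from $X_i$ and $\omega_i$ by the maximal coupling of $\pi_i$ and $Q$. Given $\mathcal G_i$ and $\omega_1,\dots,\omega_{i-1}$, the variable $Y_i$ has law $Q$. These conditioning variables determine the earlier $Y_j$, so the $Y_i$ are i.i.d. from $Q$ given $Z$.

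Under the maximal coupling, $P(X_i\in A,X_i\ne Y_i\mid\mathcal G_i)=(\pi_i-Q)^+(A)$. By (13),

$$P(i\notin J,\ X_i\in A,\ X_i\ne Y_i)\le a\,E\big[\mathbf 1\{X_i\notin V_i\}\,e_i\big]\le a\,E\theta_i ,$$

where the last step integrates out $X_i$. Sum over $i$ and use (12). □

**Theorem 6.4** *Let $k\ge\log n$ and $mk<n$. On an extended probability space there is an i.i.d. sample $X'_1,\dots,X_n'$ from $F$, independent of $S$, such that for every VC class $\mathcal A$,*

$$E\sup_{A\in\mathcal A}|N(A)-N'(A)|\le c\,m\sqrt{k\log n}.$$

*The constant $c$ depends only on $p$ and the VC dimension of $\mathcal A$.*

**Proof.** Given $Z$, and independently of everything else, draw $K'$ from the binomial distribution with parameters $n$ and $F(U)$, and then draw $K'$ points from $F(\cdot\mid U)$. Bring the list $(Y_i)_{i\notin J}$ to length $n-K'$ by dropping its last entries or appending fresh draws from $Q$. Put all $n$ points in random order. Given $Z$, the result is an i.i.d. sample from $F$. It is therefore independent of $S$.

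Let $D=\#\{i\notin J:X_i\ne Y_i\}$. Lemma 6.3 with $A=\mathbf R^p$ and $a=1$ gives $ED\le cm\sqrt{k\log n}$. For every Borel set $A$,

$$|N(A\setminus U)-N'(A\setminus U)|\le D+|K-K'|.$$

We may assume $\mathbf R^p\in\mathcal A$. Since $K-K'=\nu(U)-\nu'(U)$,

$$\sup_{A\in\mathcal A}|N(A)-N'(A)|\le D+2\sup_{A\in\mathcal A}\big\{|\nu(A\cap U)|+|\nu'(A\cap U)|\big\}.$$

Apply Lemma 6.1 to both samples and to the class of intersections of a member of $\mathcal A$ with a union of at most $m+1$ balls. Again $w$ can be taken to be a multiple of $m\log n$. Outside an event of probability $2/n$, the identity $N(U)=K$ first gives $nF(U)=O(K+w)$. The last supremum is then $O(\sqrt{Kw}+w)=O(m\sqrt{k\log n})$. The exceptional event contributes $O(1)$ to the expectation. □

*Remark.* The order $\sqrt{k\log n}$ cannot be lowered. In the setting of Proposition 4.2, the nearest neighbor ball of $W_1$ contains $k$ observations. By (10), any sample independent of $S$ puts at most $k-2b+O_P(\sqrt k)$ points there, and $b$ is of order $\sqrt{k\log n}$.

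The next lemma is a version of Lemma 6.2 of BP that holds simultaneously for all centers and orientations.

**Lemma 6.5** *Assume A1 with $s=2$, and (2). Put $d_0(z)=\frac12(r/f(z))^{1/p}$ and $\tau=\sqrt{\log n/k}$. On $\Omega_n$, uniformly over all frames and all $z\in R$ with $f(z)\ge\kappa$,*

$$p\log\frac{\hat d(z)}{d_0(z)}=-\frac{\nu(A(z,d_0(z)))}k+O(r^{2/p}+\tau^{3/2})=O(\tau).$$

**Proof.** For $d\le2d_0$, symmetry and A1 give

$$nF(A(z,d))=k(d/d_0)^p\{1+O(r^{2/p})\},$$

and on $\Omega_n$ we have $\nu(A(z,d))=O(k\tau)$. Hence $N(A(z,2d_0))\ge k$ and $\hat d\le2d_0$ for large $n$. The boundary of a cube carries at most $2p^2$ observations, so $N(A(z,\hat d))=k+O(1)$. It follows that

$$(\hat d/d_0)^p=1-\nu(A(z,\hat d))/k+O(r^{2/p}+1/k)=1+O(\tau),$$

because $r^{2/p}=o(\tau)$ by (2). The shell between $A(z,\hat d)$ and $A(z,d_0)$ thus has mass $O(r\tau)$. It belongs to $\mathcal B$, so its $\nu$-measure is $O(\sqrt{k\tau\log n}+\log n)=O(k\tau^{3/2})$. Replace $\hat d$ by $d_0$ inside $\nu$ and take logarithms. □

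**Lemma 6.6** *Assume A1. Consider $q$ non-random segments in $R$ for which $\ell\int g$ and the angles between the lines are bounded away from zero. Let their tubes have half-widths of exact order $h$, where $h\to0$ and $nh^{p-1}\to\infty$. For an i.i.d. sample from $F$, the joint distribution function of the $q$ variables $\sqrt N\|\hat G-G_h\|$ converges to that of $q$ independent copies of $\|B\|$. The convergence is uniform in the arguments, in $f$ and in the segments.*

**Proof.** The limit distribution is continuous, so it suffices to prove weak convergence along arbitrary sequences of densities and segments. Let $C_j$ be the $j$-th tube, and let $t_j$ and $G_{h,j}$ be the associated functions. By (7), $F(C_j)\asymp h^{p-1}$. Hence $N(C_j)/(nF(C_j))\to1$ in probability. Put

$$\beta_j(u)=\frac1{\sqrt{nF(C_j)}}\sum_{i=1}^n\mathbf 1\{X_i\in C_j\}\big[\mathbf 1\{G_{h,j}(t_j(X_i))\le u\}-u\big],\qquad0\le u\le1 .$$

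Given $X_i\in C_j$, the variable $G_{h,j}(t_j(X_i))$ is uniform. Donsker's theorem, applied conditionally on $N(C_j)$, shows that $\beta_j$ converges weakly to $B$. In particular the vector $(\beta_1,\dots,\beta_q)$ is asymptotically tight.

The summands are centered and, after normalization, uniformly $o(1)$. For $j\ne j'$ the angle condition gives $F(C_j\cap C_{j'})=O(h^p)$, so

$$|\operatorname{Cov}(\beta_j(u),\beta_{j'}(u'))|\le\frac{F(C_j\cap C_{j'})}{\sqrt{F(C_j)F(C_{j'})}}=O(h).$$

By the Lindeberg theorem the joint limit consists of independent bridges. The $j$-th variable of the lemma equals $\{nF(C_j)/N(C_j)\}^{1/2}\|\beta_j\|$, and the assertion follows. □
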